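# Fredholm Learning on Arbitrary Distributions: Only High-Variance Directions Cost Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we bound the number of labels needed under the "noise assumption" of Que, Belkin and Wang, with no model for the data. To every distribution with finite fourth moment we attach a function $h$, computed from the local principal components whose variance exceeds a noise level $\sigma^2$. We prove that about $e^{h}$ labels let a Fredholm kernel compete, up to an error $O(\sigma^2/t)$, with every predictor evaluated on inputs blurred by Gaussian noise of variance $t$. Low-variance directions do not enter the bound, however many there are and however they change from point to point. The main step is a sharp entropy inequality whose defect is $h$. We show that the exponent and the order of the error are optimal in the worst case. For every $k$, the result covers problems in $\mathbb R^D$ that need a constant number of labels given unlabeled data, and order $D^k$ labels without it.

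## 1 Introduction

A kernel that depends on unlabeled data can save labels only if the data distribution restricts which predictors need to be considered. The best understood restrictions are clusters and manifolds. Que, Belkin and Wang [25] proposed another one, the *noise assumption*: near each point, directions in which the data vary little say nothing about the label. They stressed that it requires no manifold, and that many small directions can together defeat a supervised method. They introduced Fredholm kernels to exploit it.

Their analysis treats a single Gaussian, and its conclusions concern the kernel rather than the prediction error. This leaves the main question open. Is local variance alone enough to bound the number of labels, when nothing else is known about the distribution?

In this paper we show that it is. The difficulty is that the low-variance directions may rotate with location and scale, may depend on each other, and may hold almost all of the total variance. There need not be a subspace to project on or a clean point to recover.

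Our main contributions are the following.

(1) We define a local dimension $d_w(x)$ by soft thresholding the local covariance at width $w$, and let $h(x)$ be its integral over scales. For every distribution, we bound the label complexity of a Fredholm kernel by a quantile of $h$. No constant depends on the ambient dimension.

(2) We derive this from a strong data processing inequality for Gaussian blurring with additive defect $\int h\,d\nu$. It holds for every distribution and is attained by mixtures of spherical Gaussians. It yields a Weyl-type bound on the spectrum of the Fredholm operator.

(3) We prove matching worst-case lower bounds, and show that no fixed polynomial number of labels can replace the unlabeled data.

**Related work.** Learning rates for Fredholm classifiers were obtained in [10]. Rates governed by an intrinsic dimension are known on manifolds [2, 11] and near them [17, 28]. Gains from unlabeled data under cluster and manifold assumptions are shown in [24, 26]. Multiscale local PCA is studied in [21] for noisy manifolds. The local covariance dimension of [6] needs no manifold, but it asks the top eigenvalues to hold nearly the whole trace. Here they may hold a vanishing fraction of it.

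Our operator is also the Gaussian augmentation operator of contrastive learning, and regression on its top singular functions is analyzed in [12, 13, 29]. Those general bounds take the spectrum as an input. The bounds of [29] also involve an augmentation complexity, whose square is at least $(1+\sigma^2/t)^D$ for pure noise in $\mathbb R^D$. We derive the spectral decay from local variance. Our benchmark is in the spirit of smoothed learning [4], with all measurable functions as competitors.

The proof uses Eldan's stochastic localization [7], whose link to this operator is developed in [15], and calculations related to [8, 27]. The closest earlier criteria [1, 5] control the *largest* local eigenvalue and conclude a log-Sobolev inequality or a spectral gap. See [14] for the corresponding data processing inequalities. Higher-order gaps are known for finite mixtures and for Ising models with a fixed low-rank part [16]. Our criterion allows any number of large local eigenvalues, with arbitrary eigenvectors, and charges only for those. The last step, from a hyperbound to an eigenvalue count, follows the theme of [9, 23] and uses Gaussian rounding in the spirit of [22].

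## 2 Fredholm Kernels

Let $(X,Y)\in\mathbb R^D\times[-1,1]$ have any joint law such that the marginal $p$ of $X$ has a finite fourth moment. We observe independent copies $(x_1,y_1),\dots,(x_l,y_l)$. As in the theory of [25], we first assume that $p$ is known. Finite unlabeled samples are treated in Section 4.3.

Let $G,G'$ be independent standard Gaussian vectors. Write $X_w=X+\sqrt w\,G$, let $p_w$ be its law and density, and put $P_wf(x)=\mathbb E f(x+\sqrt w\,G)$. Let $k_w(z,x)$ be the $N(x,wI)$ density at $z$. The normalized Fredholm operator of width $t$ is

$$
\mathcal K f(z)=\frac{\int k_t(z,x)f(x)\,dp(x)}{p_t(z)}=\mathbb E[f(X)\mid X_t=z].
$$

It is a contraction from $L^2(p)$ to $L^2(p_t)$, with adjoint $P_t$.

**The learner.** We regularize by a spectral cut-off. Given a set $S$ and $\varepsilon>0$, let $\mathcal K_Sf=\mathcal K(1_Sf)$. Let $\Pi$ be the spectral projection of $\mathcal K_S\mathcal K_S^*$ for $[\varepsilon,1]$. For our choice of $S$, its rank $N$ will be finite. Choose orthonormal singular functions with $\mathcal K_S\psi_j=\sqrt{\lambda_j}\,\phi_j$ and $\lambda_j\ge\varepsilon$, for $j\le N$.

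With the inner kernel $k_{\mathcal H}(x,x')=\sum_j\lambda_j^{-1}\psi_j(x)\psi_j(x')$, the normalized Fredholm kernel of [25] is $k_F(z,z')=\sum_j\phi_j(z)\phi_j(z')$. The predictor is

$$
\hat c(x)=\frac1l\sum_{i=1}^l y_i\,\mathbb E\,k_F(x+\sqrt t\,G,\ x_i+\sqrt t\,G').\tag{1}
$$

## 3 The Noise Assumption and Local Dimension

Fix a noise level $\sigma>0$ and a width $t>2\sigma^2$.

**The benchmark.** Let $\mathcal R(c)=\mathbb E(Y-c(X))^2$ and

$$
\mathcal R_t=\inf_{g\text{ measurable}}\mathbb E\big(Y-g(X_t)\big)^2 .
$$

When $t\gg\sigma^2$, blurring hides any single direction of variance $\sigma^2$. We therefore read the noise assumption as saying that $\mathcal R_t$ is close to the Bayes risk. For example, if the regression function is a 1-Lipschitz function of $d$ coordinates, the two differ by at most $dt$. We compare directly with $\mathcal R_t$, so our theorems need no hypothesis on the labels.

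**Local dimension.** Let $m_w(z)$ and $\Sigma_w(z)$ be the mean and covariance of the probability measure proportional to $k_w(z,x)\,dp(x)$. This is local PCA at $z$. For pure noise $N(0,\sigma^2I)$ we have $\Sigma_w=\theta_wI$, where $\theta_w=\sigma^2w/(\sigma^2+w)$. We keep only the excess over this level:

$$
A_w(z)=(\Sigma_w(z)-\theta_wI)_+ .
$$

Here $(\cdot)_+$ replaces negative eigenvalues by zero. Matrix norms and inner products are Frobenius. Define

$$
d_w(x)=\frac1{w^2}\,\mathbb E\Big[2\big\langle x-m_w,\,A_w(x-m_w)\big\rangle-2\langle A_w,\Sigma_w\rangle+\|A_w\|^2\Big],\tag{2}
$$

with $m_w,\Sigma_w,A_w$ evaluated at $x+\sqrt w\,G$. The first two terms cancel on average over $x\sim p$. On a wide flat piece of dimension $d$, with $w\gg\sigma^2$, the matrix $A_w$ has $d$ eigenvalues near $w$, so $d_w$ is near $d$. Finally, set

$$
h(x)=\frac12\int_{\sigma^2}^\infty\rho(w)\,d_w(x)\,\frac{dw}{w},\qquad
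\rho(w)=\Big(1+\frac{\sigma^2}{w}\Big)\frac{\min(w,t/2)-\sigma^2}{t/2+\sigma^2}.\tag{3}
$$

The weight satisfies $0\le\rho(w)\le\min(1,2w/t)$.

**Proposition 1.** *The function $h$ belongs to $L^1(p)$ and has the following properties.*

*(a) Its mean is $H=\frac12\int_{\sigma^2}^\infty\rho(w)\,\mathbb E\|A_w(X_w)\|^2\,w^{-3}dw$.*

*(b) For every $\varepsilon>0$, we have $p\big(h>(H+1)/\varepsilon\big)\le\varepsilon$.*

*(c) It is unchanged if we append to $X$ an independent vector, of any dimension, whose local covariances are at most $\theta_wI$ for all $w\ge\sigma^2$.*

Part (c) covers every density $e^{-V}$ with $\nabla^2V\succeq\sigma^{-2}I$, by the Brascamp–Lieb inequality. It also covers independent coordinates with arbitrary laws on intervals of length $\sqrt2\,\sigma$.

## 4 Theoretical Results for Fredholm Kernels

Throughout, $C$ denotes an absolute constant. For $L\ge0$ and $16\sigma^2/t<\varepsilon\le1$, put

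$$
S=\{h\le L\},\qquad \zeta=\frac{16\sigma^2}{\varepsilon t},\qquad
N(L,\varepsilon)=\frac{64}{\varepsilon}\Big(\frac{128\,e^{L}}{\varepsilon}\Big)^{1/(1-\zeta)} .
$$

### 4.1 The number of labels

Our main result holds for every joint law allowed in Section 2.

**Theorem 2.** *The predictor in Eqn 1 satisfies*

$$
\mathbb E\,\mathcal R(\hat c)\le\mathcal R_t+2\varepsilon+2\,p(h>L)+\frac{N(L,\varepsilon)}{l}.
$$

It can be restated directly in terms of local PCA.

**Corollary 3.** *Let $32\sigma^2/t\le\varepsilon\le1/2$, $R^2\ge t$ and $d,\kappa\ge1$. With a suitable $L$, we have $\mathbb E\,\mathcal R(\hat c)\le\mathcal R_t+5\varepsilon$ in each of the following cases.*

*(a) On a set of probability at least $1-\varepsilon$, $d_w(x)\le d\min(1,R^2/w)$ for all $w\ge\sigma^2$, and*

$$
l\ge C\varepsilon^{-4}\,(15R^2/t)^{(1+2\zeta)d/2}.
$$

*(b) For all $z$ and $w>0$, at most $d$ eigenvalues of $\Sigma_w(z)$ exceed $\theta_w$ and none exceeds $\kappa\min(w,R^2)$, and*

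$$
l\ge\big((9R^2/t)^d/\varepsilon\big)^{C\kappa^3}.
$$

*(c) The distribution is arbitrary, and $l\ge C\varepsilon^{-4}e^{2(H+1)/\varepsilon}$.*

**Remark.** The quantity $(R^2/t)^{d/2}$ is the order of the number of cells of size $\sqrt t$ in a *noiseless* $d$-dimensional ball of radius $R$. Here $R$ constrains only the high-variance directions, so the diameter of the data can be arbitrarily larger. Part (b) assumes nothing about eigenvectors.

### 4.2 An entropy inequality and the spectrum

Theorem 2 rests on the following inequality. Write $\nu_w=\nu*N(0,wI)$ and

$$
\eta=\frac{2\sigma^2}{\sigma^2+t/2}<1,\qquad q=\frac2\eta=1+\frac{t}{2\sigma^2}.
$$

**Theorem 4.** *For every probability measure $\nu$ with bounded density with respect to $p$,*

$$
\mathrm{KL}(\nu_{t/2}\|p_{t/2})\ \le\ \eta\,\mathrm{KL}(\nu_{\sigma^2}\|p_{\sigma^2})+\int h\,d\nu\ \le\ \eta\,\mathrm{KL}(\nu\|p)+\int h\,d\nu .\tag{4}
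$$

*The first inequality is an equality when $p$ is a finite mixture of Gaussians with covariance $\sigma^2I$ and $\nu$ is one of its components. Moreover, for every $p$ and every $f\in L^2(p_t)$,*

$$
\big\|e^{-h/2}P_tf\big\|_{L^q(p)}\le\|f\|_{L^2(p_t)}.\tag{5}
$$

Thus blurring keeps at most a fraction $\eta$ of the information, plus an allowance $h$ for the high-variance directions. This limits the number of features that can survive it.

**Theorem 5.** *The rank of $\Pi$ is at most $N(L,\varepsilon)$. If $t>32\sigma^2$ and $\varepsilon=1/2$, every bounded Lipschitz function $f$ also satisfies*

$$
\|f-\Pi f\|_{L^2(p_t)}^2\le2t\int|\nabla f|^2dp_t+2\,p(h>L)\,\|f\|_\infty^2 .\tag{6}
$$

**Remark.** Eqn 6 is a higher-order Poincaré inequality, and it explains why the noise assumption should be common. After a slight blur, *all* smooth bounded targets lie near one space, whose dimension is bounded using the high-variance directions alone.

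### 4.3 Finitely many unlabeled points

Let $B=\iint k_t(z,x)^2p_t(z)^{-1}dz\,dp(x)$. If $|X-\mathbb EX|\le R_0$ almost surely, then $B\le e^{3R_0^2/(2t)}$.

**Theorem 6.** *There is a learner that uses only $t$, $\varepsilon$, the labeled sample and $u$ further unlabeled points, with the following guarantee. If $p(h>L)\le\varepsilon$ and $u\ge B\varepsilon^{-4}$, its expected risk is at most*

$$
\mathcal R_t+C\varepsilon+\frac{C\,N(L,\varepsilon)\log(3/\varepsilon)}{l}.
$$

**Remark.** Our results concern labels. The quantity $B$ can be exponential in $D$, and we make no claim about running time. The inner kernel in Eqn 1 is built from unlabeled data. We do not claim the same guarantee for the fixed inner kernels of [25].

## 5 Examples and Lower Bounds

**Signal plus Gaussian noise.** When clean points do exist, $h$ is controlled by their covering number.

**Proposition 7.** *Let $X=\bar X+\sigma G'$, with $\bar X$ independent of $G'$. Suppose the support of $\bar X$ is covered by $k$ sets of diameter at most $\sqrt t$. Then, for $0<\varepsilon\le1$,*

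$$
p\big(h>\log k+4\log(3/\varepsilon)\big)\le\varepsilon .
$$

*Also $H=I(\bar X;X_{t/2})-\eta I(\bar X;X_{\sigma^2})$, where $I$ denotes mutual information.*

**Optimality.** The next result concerns arbitrary learners that know $p$. The excess of a learner is its expected risk minus $\mathcal R_t$, for the worst conditional law of $Y$.

**Theorem 8.** *Let $0<\varepsilon\le1/12$ and let $k\ge1$ be an integer.*

*(a) There is $p$ with $p\big(h>\log k+4\log(3/\varepsilon)\big)\le\varepsilon$ for which every learner with $l\le k/2$ has excess at least $1/3$.*

*(b) There is $p$ with $H\le1+12\varepsilon\log k$ for which every learner with $l\le k/2$ has excess greater than $5\varepsilon$.*

*(c) For $p=N(0,\sigma^2I_D)$ we have $h=0$. For each $l$ and all large $D$, every learner has excess at least $\sigma^2/(2(\sigma^2+t))$.*

By (a), the coefficient $1/(1-\zeta)$ of $L$ in the exponent cannot be replaced by anything below 1, which is its limit as $\sigma^2/t\to0$. By (b), the exponent $H/\varepsilon$ in Corollary 3 has the right order. By (c), every dimension-free bound must allow an error of order $\sigma^2/t$. These are worst-case statements. A particular distribution can need fewer labels than $h$ predicts.

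**The value of unlabeled data.** The last example is a Gaussian conditioned on the value of a random tensor. It is not built from any low-dimensional set.

**Theorem 9.** *Fix $\sigma$, $t$ and an integer $k\ge1$. There are $H_0$ and $c_0>0$ such that the following holds for all large multiples $D$ of $k$. For every learner that sees at most $c_0D^k$ examples, labeled or not, there is a joint law with $H\le H_0$ and $\mathcal R_t\le0.05$ on which its expected risk is at least $0.8$.*

If $t\ge3200\sigma^2$, Corollary 3(c) gives risk at most $0.1$ on all of these laws, with a number of labels independent of $D$. The theorem also shows that the unlabeled sample size in Theorem 6 cannot be replaced by a polynomial in $D$ of universal degree. We do not know whether a degree depending on $L$ and $\varepsilon$ suffices.

## A Proofs

### A.1 An exact identity

Use the inverse width $s=1/w$. Put $\theta=\sigma^2/(1+\sigma^2s)$, $\omega(s)=s\rho(1/s)$ and $e_s(x)=w^2d_w(x)/2$. Then

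$$
h(x)=\int_0^{1/\sigma^2}\omega(s)\,e_s(x)\,ds,\qquad 0\le\omega(s)\le\min(s,2/t).\tag{7}
$$

Since $0\preceq A_w\preceq\Sigma_w$, conditioning on $X_w$ gives $\int|e_s|\,dp\le3\,\mathbb E\|\Sigma_w(X_w)\|^2\le3\,\mathbb E|X|^4$. Hence $h\in L^1(p)$.

For $s>0$ define

$$
F(s,\xi)=\int e^{\langle\xi,x\rangle-s|x|^2/2}dp(x),\qquad a=\nabla_\xi\log F,\qquad \Sigma=\nabla_\xi^2\log F,\qquad A=(\Sigma-\theta I)_+ .
$$

Thus $a=m_w(\xi/s)$ and $\Sigma=\Sigma_w(\xi/s)$. Define $F^\nu,a^\nu,\Sigma^\nu$ in the same way from $\nu$, and put $\delta=a^\nu-a$. In this subsection $X\sim\nu$, and all these functions are evaluated along $\xi_s=sX+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion.

**Lemma 10.** *Suppose $d\nu/dp$ is bounded. Alternatively, suppose $\nu$ is a point mass and $p=\mu*N(0,\sigma^2I)$ with $\mu$ compactly supported. Then*

$$
\mathrm{KL}(\nu_{t/2}\|p_{t/2})-\eta\,\mathrm{KL}(\nu_{\sigma^2}\|p_{\sigma^2})=\int h\,d\nu-\int_0^{1/\sigma^2}\omega(s)\,\Gamma(s)\,ds,\tag{8}
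$$

*where*

$$
\Gamma(s)=\tfrac12\,\mathbb E\|\Sigma^\nu-\Sigma+A\|^2+\mathbb E\big\langle\delta,(\theta I-\Sigma)_+\delta\big\rangle\ \ge0 .
$$

*Proof.* The function $F$ solves $\partial_sF+\frac12\Delta F=0$. Itô's formula therefore gives

$$
d\log F=\langle a,d\xi\rangle-\tfrac12|a|^2ds,\qquad da=\Sigma\,(d\xi-a\,ds),
$$

and the same holds for $\nu$. The conditional mean and covariance of $X$, given the path up to time $s$, are $a^\nu$ and $\Sigma^\nu$. By the innovation theorem [20], $dW=d\xi-a^\nu ds$ defines a Brownian motion in the filtration of $\xi$. It follows that

$$
\begin{aligned}
d\log(F^\nu/F)&=\langle\delta,dW\rangle+\tfrac12|\delta|^2ds,\\
da&=\Sigma\,dW+\Sigma\delta\,ds,\\
d\delta&=(\Sigma^\nu-\Sigma)\,dW-\Sigma\delta\,ds.
\end{aligned}\tag{9}
$$

We check integrability. If $X$ had law $p$, then $a$ would be an $L^4$-bounded martingale and $\mathbb E\|\Sigma\|^2\le\mathbb E|X|^4$. A bounded density transfers the resulting moment bounds to $\nu$. The same bounds hold for $a^\nu$ and $\Sigma^\nu$ directly. In the point mass case, $\Sigma$ is bounded and $|a|\le\sigma^2|\xi|+\text{const}$.

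In both cases, on bounded time intervals, $\mathbb E\sup_s|\delta|^4$ and $\sup_s\mathbb E(\|\Sigma\|^2+\|\Sigma^\nu\|^2)$ are finite. By the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities, the stochastic integrals in $\log(F^\nu/F)$ and $|\delta|^2$ are true martingales.

Let $J(s)=\mathrm{KL}(\nu_{1/s}\|p_{1/s})=\mathbb E\log(F^\nu/F)$. Joint convexity gives $J(s)\le\frac s2\iint|x-x'|^2d\nu\,dp$, so $J(0+)=0$. By Eqn 9, $J'$ is absolutely continuous and

$$
J'=\tfrac12\mathbb E|\delta|^2,\qquad J''=\tfrac12\mathbb E\|\Sigma^\nu-\Sigma\|^2-\mathbb E\langle\delta,\Sigma\delta\rangle .\tag{10}
$$

Write $\Sigma-\theta I=A-(\theta I-\Sigma)_+$ and complete the square:

$$
J''+2\theta J'=\Gamma-\mathbb E\Big[\langle A,\Sigma^\nu\rangle+\langle\delta,A\delta\rangle-\langle A,\Sigma\rangle+\tfrac12\|A\|^2\Big].
$$

The first two terms in the bracket sum to $\mathbb E[\langle X-a,A(X-a)\rangle\mid\xi_s]$. Given $X=x$, the point $\xi_s/s$ has law $N(x,wI)$. The expectation of the bracket is therefore linear in $\nu$, and

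$$
J''+2\theta J'=\Gamma-\int e_s\,d\nu .\tag{11}
$$

Now change variables to $r=s/(1+\sigma^2s)$ and put $j(r)=J(s)$. Then

$$
j''(r)\,dr=(1+\sigma^2s)^2(J''+2\theta J')\,ds .
$$

The widths $t/2$ and $\sigma^2$ correspond to $r_1=1/(\sigma^2+t/2)$ and $r_2=1/(2\sigma^2)$, and $r_1/r_2=\eta$. Since $j(0)=0$, integration by parts gives

$$
j(r_1)-\eta j(r_2)=-\int_0^{r_2}\big(\min(r,r_1)-\eta r\big)\,j''(r)\,dr .
$$

Substitution shows that $(\min(r,r_1)-\eta r)(1+\sigma^2s)^2=\omega(s)$. Together with Eqns 7 and 11, this proves the lemma. $\square$

### A.2 Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Eqn 4 follows from $\Gamma\ge0$ and data processing. If $p=\mu*N(0,\sigma^2I)$, the law of total covariance gives $\Sigma\succeq\theta I$. Thus $A=\Sigma-\theta I$, and

$$
\Gamma=\tfrac12\mathbb E\|\Sigma^\nu-\theta I\|^2 .\tag{12}
$$

For a Gaussian component $\nu$ we have $\Sigma^\nu=\theta I$, which gives equality.

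By approximation, it suffices to prove Eqn 5 for $f$ bounded between two positive constants. Borell's reverse hypercontractivity [3] states that the Ornstein–Uhlenbeck operator $T$ of correlation $\varrho$ satisfies $\|Tg\|_{b'}\ge\|g\|_b$ for $g>0$, whenever $b'\le b<1$ and $\varrho^2\le(1-b)/(1-b')$. Norms are taken under the standard Gaussian, and $\|g\|_0=\exp\mathbb E\log g$. Apply it to $g=f(x+\sqrt t\,\cdot)^2$ with $b=\varrho^2=1/2$ and $b'=0$. This gives

$$
P_{t/2}\log P_{t/2}(f^2)\ge2\log P_tf .
$$

Use $\log P_{t/2}(f^2)$ as a test function in the variational formula for $\mathrm{KL}(\nu_{t/2}\|p_{t/2})$. By Eqn 4,

$$
2\int\log P_tf\,d\nu-\log\|f\|_{L^2(p_t)}^2\le\eta\,\mathrm{KL}(\nu\|p)+\int h\,d\nu .
$$

Let $V=(2\log P_tf-h)/\eta$ and take $d\nu\propto e^V1_{\{V\le n\}}dp$. The inequality becomes

$$
\int_{V\le n}e^V\,dp\le\|f\|_{L^2(p_t)}^{2/\eta}.
$$

Letting $n\to\infty$ proves Eqn 5. $\square$

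*Proof of Proposition 1.* Integrability was shown in A.1. For (a), the first two terms of Eqn 2 cancel after conditioning on $X_w$. For (b), Eqn 5 with $f=1$ gives $\int e^{-h/\eta}dp\le1$. Hence $\int h_-\,dp\le\eta$ and $\int h_+\,dp\le H+1$, and Markov's inequality applies. For (c), the local covariance of a product is block diagonal, and the new block of $A_w$ is zero. $\square$

### A.3 Proof of Theorem 5

Let $q'=1+2\sigma^2/t<2$ be the conjugate exponent of $q$. Let $\pi$ be the law of $(X,X_t)$ restricted to $X\in S$. By Eqn 5 and Hölder's inequality, for $g,f\ge0$,

$$
\int g(x)f(z)\,d\pi\le e^{L/2}\|g\|_{L^{q'}(p)}\|f\|_{L^2(p_t)} .\tag{13}
$$

Take any subspace of the range of $\Pi$ of finite dimension $n$. The singular value decomposition of $\mathcal K_S^*$ on it gives orthonormal families $\psi_1,\dots,\psi_n$ and $\phi_1,\dots,\phi_n$ with $\int\psi_j\phi_j\,d\pi\ge\sqrt\varepsilon$. Regard them as maps $\psi,\phi$ into $\mathbb R^n$. Let $\hat\psi,\hat\phi$ be their pointwise normalizations to unit length, chosen arbitrarily where they vanish. Put $c(x,z)=\langle\hat\psi(x),\hat\phi(z)\rangle$ and

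$$
d\tilde\pi=\frac{|\psi||\phi|}{n}\,d\pi,\qquad
d\mu_1=\Big(\frac{|\psi|^2}{n}\Big)^{q'/2}dp,\qquad
d\mu_2=\frac{|\phi|^2}{n}\,dp_t .
$$

Each measure has mass at most one. We have $\int c\,d\tilde\pi\ge\sqrt\varepsilon$ and $c\le1$. Orthonormality of the $\phi_j$ gives $\int c(x,z)^2d\mu_2(z)=1/n$ for each $x$. Therefore

$$
\tilde\pi\big(c\ge\tfrac34\sqrt\varepsilon\big)\ge\tfrac14\sqrt\varepsilon,\qquad
(\mu_1\otimes\mu_2)\big(c>\tfrac18\sqrt\varepsilon\big)\le\frac{64}{\varepsilon n}.\tag{14}
$$

Let $v$ be a standard Gaussian vector in $\mathbb R^n$. Fix $b>0$ and set $b_0=\frac34b\sqrt\varepsilon$. Apply Eqn 13 to

$$
g=n^{-1/2}|\psi|\,e^{b\langle v,\hat\psi\rangle},\qquad f=n^{-1/2}|\phi|\,1\{\langle v,\hat\phi\rangle\ge b_0\},
$$

and average over $v$. With $\Phi$ the normal distribution function, the left side is

$$
e^{b^2/2}\int\Phi(bc-b_0)\,d\tilde\pi\ \ge\ e^{b^2/2}\sqrt\varepsilon/8 .
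$$

For the right side, put $U_1=\|g\|_{q'}^{q'}$ and $U_2=\|f\|_2^2$. Then

$$
\mathbb EU_1\le e^{q'^2b^2/2},\qquad \mathbb E\,U_1U_2=e^{q'^2b^2/2}M,\qquad M=\iint\Phi(q'bc-b_0)\,d\mu_1d\mu_2 .
$$

Since $0\le2/q'-1\le1$, the Cauchy–Schwarz and Jensen inequalities give

$$
\mathbb E\,U_1^{1/q'}U_2^{1/2}\le(\mathbb E\,U_1U_2)^{1/2}(\mathbb EU_1)^{1/q'-1/2}\le e^{q'b^2/2}M^{1/2}.
$$

If $c\le\sqrt\varepsilon/8$, then $q'bc-b_0\le-b\sqrt\varepsilon/2$. So Eqn 14 gives $M\le e^{-b^2\varepsilon/8}+64/(\varepsilon n)$. Combining these bounds, and using $q'-1=\zeta\varepsilon/8$, we obtain

$$
\frac{\varepsilon}{64\,e^{L}}\le e^{\zeta b^2\varepsilon/8}\Big(e^{-b^2\varepsilon/8}+\frac{64}{\varepsilon n}\Big).
$$

Let $\Lambda=128e^L/\varepsilon$ and choose $b$ so that $e^{(1-\zeta)b^2\varepsilon/8}=\Lambda$. The inequality reads

$$
\frac2\Lambda\le\frac1\Lambda+\frac{64\,\Lambda^{\zeta/(1-\zeta)}}{\varepsilon n},
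$$

which gives $n\le N(L,\varepsilon)$.

For Eqn 6, the spectral theorem with $\varepsilon=1/2$ gives

$$
\tfrac12\|f-\Pi f\|^2\le\|f\|^2-\|1_SP_tf\|_{L^2(p)}^2\le\mathbb E\,\mathrm{Var}\big(f(X_t)\mid X\big)+p(S^c)\|f\|_\infty^2 .
$$

The Gaussian Poincaré inequality bounds the variance term by $t\int|\nabla f|^2dp_t$. $\square$

### A.4 Proofs of Theorem 2 and Corollary 3

Unmarked function norms are those of $L^2(p_t)$.

*Proof of Theorem 2.* For $|f|\le1$, splitting $f$ over $S$ and $S^c$ gives

$$
\|(I-\Pi)\mathcal Kf\|\le\sqrt\varepsilon+\sqrt{p(h>L)} .\tag{15}
$$

Let $f^*(x)=\mathbb E[Y\mid X=x]$. Then $\mathcal Kf^*(z)=\mathbb E[Y\mid X_t=z]$, and this function attains $\mathcal R_t$.

We have $\hat c=P_t\hat g$, where $\hat g=\sum_j\hat b_j\phi_j$ and $\hat b_j=l^{-1}\sum_iy_iP_t\phi_j(x_i)$. Each $\hat b_j$ has mean $\langle\mathcal Kf^*,\phi_j\rangle$ and variance at most $1/l$. By Jensen's inequality,

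$$
\mathbb E\,\mathcal R(\hat c)\le\mathbb E\big(Y-\hat g(X_t)\big)^2\le\mathcal R_t+\|(I-\Pi)\mathcal Kf^*\|^2+N/l .
$$

Now apply Eqn 15 and Theorem 5. $\square$

*Proof of Corollary 3.* Here $\zeta\le1/2$, so $1/(1-\zeta)\le1+2\zeta\le2$. If $p(h>L)\le\varepsilon$, then $l\ge2^{20}\varepsilon^{-4}e^{(1+2\zeta)L}$ suffices by Theorem 2. For (c), use Proposition 1(b). For (a), Eqn 3 gives $h\le\frac d2\big(2+\log(2R^2/t)\big)$ on the given set.

For (b), we show that one may take

$$
L=\kappa^3\big(4d\log(9R^2/t)+16\log(1/\varepsilon)\big).
$$

Suppose instead that $p(h>L)>\varepsilon$, and let $\nu=p(\,\cdot\mid h>L)$. Use the process of A.1. By Eqn 10 and data processing,

$$
\int_0^\infty\mathbb E|\delta_s|^2ds\le2\,\mathrm{KL}(\nu\|p)\le2\log(1/\varepsilon).
$$

Put $b(s)=\kappa\min(1/s,R^2)$, and let $Q_s$ be the projection onto the range of $A$ at time $s$. It has rank at most $d$, and $A\preceq b(s)Q_s$. Since $\langle A,\Sigma\rangle\ge\|A\|^2$,

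$$
\int e_s\,d\nu\le b(s)\,\mathbb E|Q_s(X-a_s)|^2 .
$$

As $s\to\infty$, $a_s\to X$ in $L^2$ under $p$, hence also under $\nu$. Eqn 9 then gives

$$
X-a_s=\int_s^\infty\Sigma\,dW_v+\int_s^\infty\Sigma\,\delta_v\,dv,
$$

with $\Sigma$ evaluated at time $v$. By the Itô isometry and the bound $\int_s^\infty b(v)^2dv\le2\kappa b(s)$,

$$
\mathbb E|Q_s(X-a_s)|^2\le4d\kappa\,b(s)+2\kappa^2\,\mathbb E\Big(\int_s^\infty\frac{|\delta_v|}{v}\,dv\Big)^2 .
$$

By Eqn 7, $\omega b\le\kappa$ and $\int\omega b^2ds\le\kappa^2\big(\frac32+\log(2R^2/t)\big)\le\kappa^2\log(9R^2/t)$. Hardy's inequality states that $\int_0^\infty\big(\int_s^\infty f(v)v^{-1}dv\big)^2ds\le4\int_0^\infty f^2$. Together these give $\int h\,d\nu\le L$, which contradicts the choice of $\nu$. $\square$

### A.5 Proof of Theorem 6

Let $x_1',\dots,x_u'$ be the unlabeled points and $\hat p$ their empirical law. Put $\ell_x(z)=k_t(z,x)/p_t(z)$, so that $B=\mathbb E\|\ell_X\|^2$. The bound on $B$ in Section 4.3 follows from Jensen's inequality, which gives $p_t(z)\ge k_t(z,\mathbb EX)e^{-R_0^2/(2t)}$, and a Gaussian integral. For $|f|\le1$ define

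$$
\tilde{\mathcal K}f=\frac1u\sum_if(x_i')\,\ell_{x_i'},\qquad \hat{\mathcal K}f=\frac{\tilde{\mathcal K}f}{\tilde{\mathcal K}1}.
$$

The factor $p_t$ cancels in $\hat{\mathcal K}$, so the class $\mathcal C=\{\hat{\mathcal K}f:|f|\le1\}$ is known to the learner. The learner takes a smallest subset of $\mathcal C$ that is an $11\sqrt\varepsilon$-net in $L^2(\hat p_t)$. It blurs each labeled point independently, picks the least squares element $\hat g$ of the net, and outputs $P_t\hat g$.

Consider the three random quantities

$$
\|\tilde{\mathcal K}1-1\|,\qquad\|\tilde{\mathcal K}f^*-\mathcal Kf^*\|,\qquad
\sup_{\|g\|\le1}\Big|\frac1u\sum_i|\langle\ell_{x_i'},g\rangle|-\mathbb E|\langle\ell_X,g\rangle|\Big| .
$$

The first two have mean at most $\sqrt{B/u}$. The third has mean at most $4\sqrt{B/u}$, by symmetrization and contraction [18]. So all three are at most $\varepsilon$, except with probability at most $6\varepsilon$. The exceptional event adds at most $24\varepsilon$ to the risk. We work outside it.

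For a unit vector $g$ with $\Pi g=0$, Eqn 15 gives

$$
\mathbb E|\langle\ell_X,g\rangle|=\sup_{|f|\le1}\langle\mathcal Kf,g\rangle\le2\sqrt\varepsilon .
$$

Hence $\|(I-\Pi)\tilde{\mathcal K}f\|\le3\sqrt\varepsilon$ for all $|f|\le1$. Also $|\hat{\mathcal K}f-\tilde{\mathcal K}f|\le|\tilde{\mathcal K}1-1|$ pointwise. Thus $\mathcal C$ lies within $4\sqrt\varepsilon$ of the unit ball of the range of $\Pi$. It therefore contains a $10\sqrt\varepsilon$-net in $L^2(p_t)$ of size at most $(3/\sqrt\varepsilon)^N$.

Since $\tilde{\mathcal K}1=\hat p_t/p_t$, squared distances within $\mathcal C$ differ by at most $4\varepsilon$ between $L^2(p_t)$ and $L^2(\hat p_t)$. So the learner's net has size at most $(3/\sqrt\varepsilon)^N$, and it is a $12\sqrt\varepsilon$-net in $L^2(p_t)$. It contains a function within $14\sqrt\varepsilon$ of $\mathcal Kf^*$.

For labels and functions bounded by one, least squares over a finite class $\mathcal F$ has expected excess risk at most $C\min_{g\in\mathcal F}\|g-\mathcal Kf^*\|^2+C\log(2|\mathcal F|)/l$. This is the standard consequence of Bernstein's inequality [19]. Jensen's inequality passes from $\hat g$ to $P_t\hat g$, and Theorem 5 bounds $N$. $\square$

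### A.6 Proof of Proposition 7

Let $\mu$ be the law of $\bar X$. Apply Lemma 10 with $\nu$ the point mass at $x$. By Eqn 12, $\Gamma=D\theta^2/2$, whatever $\mu$ is. Apply it again with $p$ replaced by $\gamma=N(\bar x,\sigma^2I)$, whose function $h$ vanishes. Subtracting gives, for every $\bar x$,

$$
h(x)=P_{t/2}\Big[\log\frac{\gamma_{t/2}}{p_{t/2}}\Big](x)+\eta\,P_{\sigma^2}\Big[\log\frac{p_{\sigma^2}}{\gamma_{\sigma^2}}\Big](x).\tag{16}
$$

Taking $(x,\bar x)=(X,\bar X)$ and averaging proves the formula for $H$.

Let $b=\log(3/\varepsilon)\ge1$ and condition on $\bar X=\bar x$. Let $M(\bar x)$ be the $\mu$-mass of the closed ball of radius $\sqrt t$ about $\bar x$, and let $\bar m$ be the mean of $\mu$ conditioned on that ball. Restrict the mixture $p_{t/2}$ to the ball and use Jensen's inequality. The first term of Eqn 16 is then at most

$$
\log\frac1{M(\bar x)}+1+\frac{\langle X-\bar x,\ \bar x-\bar m\rangle}{\sigma^2+t/2}.
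$$

The last fraction is a centered Gaussian of variance at most $1/2$, so it exceeds $b$ with probability at most $e^{-b}$.

By Jensen's inequality again, $\exp\big(P_{\sigma^2}[\log(p_{\sigma^2}/\gamma_{\sigma^2})](X)\big)$ has conditional mean at most one. So the second term of Eqn 16 exceeds $b$ with probability at most $e^{-b}$.

Finally, the cover shows that $M(\bar X)<e^{-b}/k$ with probability at most $e^{-b}$. Outside these three events, $h(X)\le\log k+4b$. $\square$

### A.7 Proofs of Theorems 9 and 8

*Proof of Theorem 9.* Write $D=km$ and split $x$ into blocks $x^{(1)},\dots,x^{(k)}\in\mathbb R^m$. Let $\gamma=N(0,\sigma^2I_D)$ and

$$
\Psi(x)=\bigotimes_{j=1}^k\frac{x^{(j)}}{|x^{(j)}|},\qquad Q(x)=\langle g,\Psi(x)\rangle,\qquad g\sim N(0,I_{m^k}).
$$

Under $\gamma$, $\Psi$ is a unit vector with second moment matrix $m^{-k}I$. For $\beta\ge0$, put $\alpha=2\Phi(-\beta)$ and $\alpha_g=\gamma(|Q|\ge\beta)$. Let $p^g$ be $\gamma$ conditioned on $|Q|\ge\beta$, and let $Y=\operatorname{sign}Q(X)$.

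*The problem has small $\mathcal R_t$.* For fixed $x,x'$, the values $Q(x),Q(x')$ are jointly Gaussian, with unit variances and correlation $\langle\Psi(x),\Psi(x')\rangle$. For independent $x,x'\sim\gamma$, this correlation tends to zero in probability as $m\to\infty$. Hence $\alpha_g\to\alpha$ in $L^2$.

For $x\sim\gamma$ and $x'=x+\sqrt t\,G$, the correlation tends to $\varrho=(\sigma^2/(\sigma^2+t))^{k/2}$. Let $b_g$ be the probability, over this pair, that $|Q(x)|\ge\beta$ and $Q(x)Q(x')\le0$. Then $\limsup\mathbb E\,b_g\le\alpha\Phi(-\beta\varrho)$.

Fix $\beta$ with $\Phi(-\beta\varrho)\le10^{-4}$. For large $m$, the event

$$
\mathcal E=\{|\alpha_g-\alpha|\le\alpha/100,\ \ b_g\le\alpha/100\}
$$

has probability at least $0.98$. On it, the predictor $\operatorname{sign}Q(X_t)$ shows that $\mathcal R_t\le4b_g/\alpha_g\le0.05$.

*The problem has bounded $H$.* Apply Lemma 10 with reference measure $\gamma$ and $\nu=p^g$. By Proposition 1(a) and Eqn 12, on $\mathcal E$ the value of $H$ for $p^g$ satisfies

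$$
H\le\frac12\int_0^{1/\sigma^2}\omega\,\mathbb E\|\Sigma^\nu-\theta I\|^2ds\le\eta\,\mathrm{KL}(p^g\|\gamma)\le\log(2/\alpha)=:H_0 .
$$

*The sample reveals little.* We may label all $n$ examples and clip predictions to $[-1,1]$. Generate the examples by rejection from independent points $x_1,x_2,\dots\sim\gamma$. Let $n'=\lceil200n/\alpha\rceil$. Given $g\in\mathcal E$, Markov's inequality shows that the first $n'$ points contain $n$ accepted ones with probability at least $0.99$. Let $c$ be the learner's output when they do, and zero otherwise.

Condition on $(x_i,Q(x_i))_{i\le n'}$, on the learner's randomness, and on a fresh $x\sim\gamma$. Then $Q(x)\sim N(a_x,1-v_x)$, where $v_x$ is the squared length of the projection of $\Psi(x)$ onto the span of the $\Psi(x_i)$. Moreover,

$$
\mathbb E\,a_x^2=\mathbb E\,v_x\le n'/m^k .
$$

Let $T$ be the conditional mean of $\operatorname{sign}Q(x)\,1\{|Q(x)|\ge\beta\}$. It is a bounded function of $(a_x,v_x)$ that is continuous and zero at $(0,0)$. So $\mathbb E|T|\to0$ as $n'/m^k\to0$. Expanding the square gives

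$$
\mathbb E[\alpha_g\mathcal R(c)]=\mathbb E\Big[1\{|Q(x)|\ge\beta\}\big(\operatorname{sign}Q(x)-c(x)\big)^2\Big]\ge\alpha-2\,\mathbb E|T| .\tag{17}
$$

For small enough $c_0$ and large $m$, the right side is at least $0.98\alpha$. The event that $g\notin\mathcal E$ or too few points are accepted has probability at most $0.03$. It contributes at most $0.12\alpha+o(1)$ to the left side. Hence the learner's expected risk is at least $0.85/1.01>0.8$ for some $g\in\mathcal E$. $\square$

*Proof of Theorem 8.* For (a) and (b), take $X=\bar X+\sigma G'$. Let $\bar X$ have $k$ atoms of mass $b/k$ each, and one further atom with the remaining mass. Give the atoms independent uniform signs, and let $Y$ be the sign of the atom $\bar X$. Placing the atoms far apart makes $\mathcal R_t$ arbitrarily small, uniformly in the signs.

If $l\le k/2$, each of the $k$ atoms is absent from the labeled sample with probability at least $1/2$. The average risk is then at least $b/2$, even if the learner is shown $\bar X$ for every point. For (a), take $b=1$ and use Proposition 7. For (b), take $b=12\varepsilon$. Proposition 7 bounds $H$ by the entropy of $\bar X$, which is at most $\log2+12\varepsilon\log k$.

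For (c), use the construction of Theorem 9 with one block and $\beta=0$. Then $p^g=\gamma$ for every $g$, so knowing the marginal reveals nothing about $g$. By Eqn 17, the average risk is at least $1-o(1)$ as $D\to\infty$ with $l$ fixed. The best multiple of $\langle g,X_t\rangle$ shows that

$$
\mathcal R_t\le1-\frac2\pi\cdot\frac{\sigma^2}{\sigma^2+t}.
$$

Since $2/\pi>1/2$, the claim follows. $\square$
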